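# Unequal weights and the false discovery rate of the group Ordered Dantzig Selector under orthogonal design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The group Ordered Dantzig Selector (gODS) is the constrained counterpart of group SLOPE (gSLOPE). We study it for orthogonal groups, Gaussian noise of known variance and strictly decreasing tuning parameters. It always selects a subset of the groups chosen by gSLOPE, yet with unequal weights it can lose control of the group false discovery rate (gFDR) completely. Take the standard tuning sequence for which gSLOPE has gFDR at most $q$. With the usual square-root weights and finitely many group sizes (at least two, each in a positive proportion), the worst-case gFDR of gODS tends to one as the number $m$ of groups grows, for every $q$. For groups of one fixed size, split in fixed proportions between two weights with ratio $\kappa\to1$, it is asymptotically of exact order $\min\{1,q\kappa^{4\log m}\}$. Inverting the weights in the objective restores finite-sample control.

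**Contents**

1. Introduction
2. Background
3. Notations and mathematical tools
4. The groups selected by gODS
5. The gFDR of gODS

A. Proofs of the asymptotic lemmas

## 1 Introduction

### 1.1 Motivation

Let $y\sim\mathcal N(X\beta,\sigma^2\mathbf I_n)$, and let the $p$ columns of $X$ be divided into groups $I_1,\dots,I_m$ of sizes $l_1,\dots,l_m$. Group $i$ is relevant if its effect $\|X_{I_i}\beta_{I_i}\|_2$ is positive. The gFDR of a selection method is the expected fraction of irrelevant groups among those selected, with $0/0=0$.

Brzyski [1] studied two convex methods for this problem. Both use the sorted norm $J_\lambda(c)=\sum_r\lambda_r|c|_{(r)}$, whose dual unit ball is

$$C_\lambda=\Big\{x\in\mathbb R^m:\ \sum_{i\in T}|x_i|\le\lambda_1+\dots+\lambda_{|T|}\ \text{ for all }T\Big\}.$$

Write $[\![b]\!]=(\|b_{I_1}\|_2,\dots,\|b_{I_m}\|_2)^\top$ and let $W=\mathrm{diag}(w_1,\dots,w_m)$ contain positive weights. The two methods are

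$$\arg\min_b\ \tfrac12\|y-Xb\|_2^2+\sigma J_\lambda(W[\![b]\!]),\tag{gSLOPE}$$

$$\arg\min_b\ J_\lambda(W[\![b]\!])\quad\text{subject to}\quad W^{-1}[\![X^\top(y-Xb)]\!]\in C_{\sigma\lambda}.\tag{gODS}$$

For orthogonal groups, gSLOPE can be tuned to control gFDR whatever the weights are. The analysis of gODS in [1] covers groups of size one with unit weights, where the two estimates coincide. Groups of different sizes, however, normally receive different weights, most often $w_i=\sqrt{l_i}$. We therefore ask: *does gODS control gFDR under orthogonal design when the weights differ?*

There are reasons to expect that it does. For constant $\lambda$ both problems separate over the groups and give the same estimate for all weights. Moreover, as we will see, gODS never selects a group that gSLOPE omits.

The answer is nevertheless negative. A group with a large weight can lower the threshold for the others and then be left out, because the constraint is cheaper to meet with lighter groups. When the heavy groups carry the signal, gODS discards true discoveries and keeps false ones.

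### 1.2 Aims and Key Results

We aim to describe the groups selected by gODS and to determine how its gFDR depends on the ratio $\kappa:=\max_iw_i/\min_iw_i$. Throughout, we assume that:

- the groups are mutually orthogonal and standardized, so that $X^\top X=\mathbf I_p$;
- $\sigma$ is known, and we set $\sigma=1$;
- $\lambda_1>\dots>\lambda_m>0$.

Let $\lambda^{max}$ be the sequence (2.1), for which gSLOPE has gFDR at most $q$. Our results are the following.

- gODS selects a subset of the gSLOPE groups, and the two selections agree on the groups of the smallest weight. For well separated weights gODS is an explicit sequential test (Theorem 2 and Corollary 1).
- We give an exact condition for the selections to agree on all data. Replacing $W$ by $W^{-1}$ in the objective of gODS always meets it (Theorem 3).
- With $\lambda^{max}$, the gFDR of gODS satisfies a finite-sample bound for arbitrary sizes and weights (Theorem 4).
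- With $k$ sufficiently large groups, $m-k$ single variables and $w_i=\sqrt{l_i}$, gODS can return exactly the false discoveries of gSLOPE while gSLOPE finds every relevant group. A fixed $\lambda$ with $\lambda_k>1$ can control gFDR in all such designs only if $\lambda_{k+1}$ is a familywise threshold (Theorem 5).
- With $\lambda^{max}$ and finitely many types of groups (at least two, with distinct weights and positive proportions), we compute the limiting gFDR for sparse signals of equal strength in the heaviest groups. The worst case tends to one for every $q$ (Theorem 6).
- With $\lambda^{max}$, one fixed group size and two weights in positive proportions with $\kappa\to1$, the worst-case gFDR is asymptotically of order $\min\{1,q\kappa^{4\log m}\}$. It is asymptotically at most $q$ if $(\kappa-1)\log m\to0$, and it tends to one if $(\kappa-1)\log m\to\infty$ (Theorem 7).

### 1.3 Outline

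Section 2 reviews earlier work and Section 3 collects the tools. Section 4 is deterministic and describes the solutions of gODS. Section 5 derives the statistical consequences. Three asymptotic lemmas are proved in the Appendix.

## 2 Background

### 2.1 Using gSLOPE to control gFDR

SLOPE [3] transfers the Benjamini–Hochberg thresholds to penalized regression. The following theorem extends its guarantee to groups. Here $m_0$ is the number of irrelevant groups and $F_{\chi_l}$ is the distribution function of $\chi_l$.

**Theorem 1** ([1, Theorem 13], [2, Theorem 2.5]). *Let $X^\top X=\mathbf I_p$, $q\in(0,1)$ and*

$$\lambda_r^{max}:=\max_{i}\ w_i^{-1}F^{-1}_{\chi_{l_i}}\Big(1-\frac{qr}m\Big),\qquad r=1,\dots,m.\tag{2.1}$$

*Then gSLOPE with $\lambda^{max}$ satisfies $gFDR\le qm_0/m$.*

Later extensions, such as bi-level selection [4] and step-down tuning [5], also concern the penalized form.

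### 2.2 Dantzig selectors

The Dantzig Selector [6] was extended to arbitrary norms in [7]. Its agreement with LASSO was studied in [8]. Derksen [9] investigated the norms for which, under the identity design, the penalized estimate also solves the constrained problem. These works do not address false discoveries.

The closest result to ours is Theorem 17 of [1], published by Lee, Brzyski and Bogdan [10]. If $l_i=w_i=1$, $X^\top X=\mathbf I_p$ and $\lambda$ is strictly decreasing, the Ordered Dantzig Selector equals SLOPE and inherits its FDR control. In the Gaussian-design simulations of [10] it appeared slightly more conservative than SLOPE. We know of no earlier result on its FDR with unequal weights.

A subset of an FDR-controlling selection need not control FDR; see [11] for subsets chosen by the analyst. In our case the optimization problem chooses the subset.

Our deterministic arguments use the submodular view of sorted norms [12] and the standard technique of tight sets and exchanges [13]. The signal calibration in Section 5 is of the kind used in [14], and the fixed-point description of the number of discoveries follows the idea of [15].

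## 3 Notations and mathematical tools

Let $[m]=\{1,\dots,m\}$. For $x\in\mathbb R^m$ and $T\subset[m]$ we write $x(T)=\sum_{i\in T}x_i$, and $\circ$ denotes the coordinatewise product. Put $\tilde y=X^\top y\sim\mathcal N(\beta,\mathbf I_p)$ and

$$z_i:=\frac{\|\tilde y_{I_i}\|_2}{w_i},\qquad \Lambda(r):=\sum_{j\le r}\lambda_j,\qquad g(T):=z(T)-\Lambda(|T|).$$

The statistics $z_i$ are independent. We also use the counts $N_A(r):=|\{i\in A:z_i>\lambda_r\}|$.

### 3.1 Supermodularity and the gSLOPE selection

Since $\Lambda$ is concave,

$$g(T\cup U)+g(T\cap U)\ge g(T)+g(U).\tag{3.1}$$

Hence the maximizers of $g$ among the subsets of a given set $A$ are closed under intersection.

**Definition 1.** $S(A)$ is the smallest maximizer of $g$ among the subsets of $A$. We put $S:=S([m])$ and $R:=|S|$.

**Lemma 1.**

*(i) If $A\subset A'$, then $S(A)\subset S(A')$.*

*(ii) Let $r=|S(A)|$. Then $z_i>\lambda_r$ on $S(A)$ and $z_i\le\lambda_{r+1}$ on $A\setminus S(A)$. In particular, $N_A(r)=r$ if $r\ge1$.*

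*(iii) $S$ is the set of groups selected by gSLOPE.*

*Proof.* We have $g(S(A)\cup S(A'))\le g(S(A'))$, so (3.1) gives $g(S(A)\cap S(A'))\ge g(S(A))$. Minimality of $S(A)$ yields (i). For (ii), removing an element from $S(A)$ strictly lowers $g$, and adding an element of $A$ does not raise it.

By [1, (5.11), Corollary 3 and Lemma 1], gSLOPE selects $r$ groups with the largest $z_i$, where $\sum_{i=j}^r(z_{(i)}-\lambda_i)>0$ for $j\le r$ and $\sum_{i=r+1}^j(z_{(i)}-\lambda_i)\le0$ for $j>r$. Its selection is thus a maximizer of $g$ of least cardinality, which proves (iii). ∎

Accordingly, $S(A)$ is the set that gSLOPE selects if the groups outside $A$ are withheld.

### 3.2 Subgradients of $J_\lambda$

**Proposition 1.** *Let $c\succeq0$ have support $G$, with $|G|=r\ge1$, and let $v\in\partial J_\lambda(c)$. Then $v(T)\le\Lambda(|T|)$ for all $T$, and*

$$v_i\ge\lambda_r\ \text{ for }i\in G,\qquad v(U)\le\Lambda(r+|U|)-\Lambda(r)\ \text{ for }U\cap G=\emptyset.\tag{3.2}$$

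*Proof.* Since $J_\lambda$ is a norm, $v\in C_\lambda$ and $v^\top c=J_\lambda(c)$. The inclusion gives the first claim. With $G_s=\{i:c_i>s\}$, the equality reads

$$\int_0^\infty v(G_s)\,ds=\int_0^\infty\Lambda(|G_s|)\,ds.$$

The integrands must therefore agree almost everywhere, and small $s$ gives $v(G)=\Lambda(r)$. Now apply the first claim to $G\setminus\{i\}$ and to $G\cup U$. ∎

## 4 The groups selected by gODS

### 4.1 Reduction of the optimization problem

We allow the objective to have its own positive weights $\Omega=\mathrm{diag}(\omega_1,\dots,\omega_m)$:

$$\text{minimize }\ J_\lambda(\Omega[\![b]\!])\quad\text{subject to}\quad W^{-1}[\![\tilde y-b]\!]\in C_\lambda.\tag{4.1}$$

We call $a_i:=\omega_iw_i$ the *price* of group $i$. For gODS, $\Omega=W$ and $a_i=w_i^2$.

The solution need not be unique. Our deterministic statements hold for every solution, and the probabilistic ones for every measurable choice of a solution. We write $\hat S=\{i:b_{I_i}\ne0\}$ for the selected set and $\hat R=|\hat S|$.

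Consider the problem

$$\text{minimize }\ J_\lambda(a\circ u)\quad\text{over}\quad P:=\{u\succeq0:\ u(T)\ge g(T)\text{ for all }T\}.\tag{4.2}$$

**Lemma 2.** *If $b$ solves (4.1), then $W^{-1}[\![b]\!]$ solves (4.2). If $u$ solves (4.2), then the coordinatewise minimum $\min(u,z)$ equals $W^{-1}[\![b]\!]$ for some solution $b$ of (4.1).*

*Proof.* Let $b$ be feasible and $u=W^{-1}[\![b]\!]$. The triangle inequality gives $z_i-u_i\le\|\tilde y_{I_i}-b_{I_i}\|_2/w_i$. Hence $u\in P$, and the two objectives take the same value.

Conversely, let $u\in P$ and $u'=\min(u,z)$. For any $T$, with $T'=\{i\in T:u_i<z_i\}$,

$$z(T)-u'(T)=z(T')-u(T')\le\Lambda(|T|).$$

Thus $b_{I_i}:=(u_i'/z_i)\tilde y_{I_i}$, taken to be zero if $z_i=0$, is feasible. Its objective value is $J_\lambda(a\circ u')\le J_\lambda(a\circ u)$. The two problems therefore have the same optimal value, and both claims follow. ∎

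### 4.2 The structure of the selected set

**Theorem 2.** *Every solution of (4.1) has the following properties.*

*(i) $\hat S\subset S$, and $\hat S\neq\emptyset$ if $S\ne\emptyset$.*

*(ii) If $i\in S(\{j:a_j\ge a_i\})$, then $i\in\hat S$. In particular, $\hat S$ and $S$ contain the same groups of the lowest price.*

*(iii) Suppose that $\hat R\ge1$ and that $a_i\ge\varrho a_j$ for all $i\in A$ and $j\notin A$. Then there is a set $B$, disjoint from $A$, with*

$$\hat S\cap A\subset S(A\cup B)\qquad\text{and}\qquad\Lambda(|B|)\ge\varrho\,|B|\,\lambda_{\hat R}.$$

*(iv) If $R>\hat R$, then*

$$\frac{\lambda_{\hat R+1}+\dots+\lambda_R}{R-\hat R}\ \ge\ \frac{a_{\min}}{a_{\max}}\,\lambda_{\hat R}.$$

*Proof.* Let $u$ be the corresponding solution of (4.2), so that $\hat S$ is its support. By the optimality condition, there is $v\in\partial J_\lambda(a\circ u)$ such that $u$ minimizes the linear function $u'\mapsto\sum_ia_iv_iu'_i$ over $P$.

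Call a set $T$ *tight* if $u(T)=g(T)$. By (3.1), unions and intersections of tight sets are tight. Each $i\in\hat S$ belongs to a tight set: otherwise $u_i$ could be decreased, although $a_iv_i>0$ by (3.2). Let $D_i$ be the smallest tight set containing $i$.

If $j\in D_i\setminus\{i\}$, then no tight set contains $i$ without $j$. Moving a small amount from $u_i$ to $u_j$ therefore keeps $u$ in $P$. Together with (3.2), this gives

$$a_jv_j\ge a_iv_i\ge a_i\lambda_{\hat R}\qquad\text{for }i\in\hat S,\ j\in D_i.\tag{4.3}$$

For any $A$, consider the tight set $D=D(A):=\bigcup_{i\in A\cap\hat S}D_i$. We claim that

$$A\cap\hat S\subset S(D)\qquad\text{and}\qquad S(A)\subset D.\tag{4.4}$$

First, $u(D)=g(D)\le g(S(D))\le u(S(D))$, so $u$ vanishes on $D\setminus S(D)$. Second, $u$ vanishes on $A\setminus D$, so every $T\subset A\cup D$ satisfies $g(T)\le u(T)\le u(D)=g(D)$. Thus $D$ maximizes $g$ on $A\cup D$, and $S(A)\subset S(A\cup D)\subset D$. This proves (4.4).

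Taking $A=[m]$ in (4.4) gives (i).

For (ii), take $A=\{j:a_j\ge a_i\}$. By (4.4), $i\in D_k$ for some $k\in A\cap\hat S$, so (4.3) gives $v_i\ge\lambda_{\hat R}$. An unselected group has $v_i\le\lambda_{\hat R+1}<\lambda_{\hat R}$ by (3.2). Hence $i\in\hat S$.

For (iii), take $B=D(A)\setminus A$. The inclusion follows from (4.4) and Lemma 1(i). By (4.3), $v_j\ge\varrho\lambda_{\hat R}$ on $B$, while $v(B)\le\Lambda(|B|)$.

For (iv), we have $S\subset D([m])$, so $v_j\ge\lambda_{\hat R}\,a_{\min}/a_{\max}$ on $S$. Apply (3.2) with $U=S\setminus\hat S$. ∎

**Corollary 1.** *If any two different prices differ by a factor greater than $\lambda_1/\lambda_m$, then*

$$\hat S=\big\{i:\ i\in S(\{j:a_j\ge a_i\})\big\}.$$

*Proof.* One inclusion is Theorem 2(ii). For the other, apply (iii) to $A=\{j:a_j\ge a_i\}$ with some $\varrho>\lambda_1/\lambda_m$. Since $\Lambda(|B|)\le|B|\lambda_1$, the set $B$ is empty. ∎

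In this case gODS goes through the groups from the heaviest to the lightest. It applies gSLOPE to the groups seen so far and never revises an earlier decision. A light group benefits from the evidence in heavier groups, whether or not these were selected.

**Example 1.** Let $\lambda=(3,2)$, $w=(1,2)$ and $z=(2.5,\,2.9)$. Then gSLOPE selects both groups, whereas gODS selects only the first. That group has the smaller statistic, and it does not reach the threshold $\lambda_1$ intended for a single discovery.

### 4.3 When the two methods agree

**Theorem 3.** *Let $m\ge2$. The equality $\hat S=S$ holds for every $y$ and every solution of (4.1) if and only if*

$$\frac{a_{\max}}{a_{\min}}<\min_{r<m}\frac{\lambda_r}{\lambda_{r+1}}.\tag{4.5}$$

*In particular, (4.1) with $\Omega=W^{-1}$ and $\lambda^{max}$ has $gFDR\le qm_0/m$ for all sizes and weights. The same bound holds for gODS with equal weights.*

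*Proof.* If $R>\hat R$, Theorem 2(iv) gives $a_{\max}\lambda_{\hat R+1}\ge a_{\min}\lambda_{\hat R}$. Hence (4.5) is sufficient.

Suppose now that $a_i\lambda_{r+1}\ge a_j\lambda_r$ for some $i,j$ and $r<m$. Then $i\neq j$. Choose a set $G$ of $r-1$ further groups. Put $z_i=z_j=\lambda_r$, $z=M$ on $G$ with $M$ large, and $z=0$ elsewhere. Then $S=G\cup\{i,j\}$.

Take a solution $u\preceq z$ of (4.2), and form $u'$ by moving all of $u_i$ to coordinate $j$. To check that $u'\in P$, it suffices to consider sets $T\subset G\cup\{i\}$ containing $i$. For these $|T|\le r$, so $g(T)\le g(T\setminus\{i\})\le u'(T)$.

Since $u\ge M-\lambda_1$ on $G$, the groups of $G$ occupy the first $r-1$ ranks in both $a\circ u$ and $a\circ u'$. Therefore

$$J_\lambda(a\circ u)-J_\lambda(a\circ u')\ge\lambda_ra_ju_j+\lambda_{r+1}a_iu_i-\lambda_ra_j(u_i+u_j)\ge0.$$

By Lemma 2, some solution of (4.1) omits $i\in S$, so (4.5) is necessary.

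In the two special cases all prices are equal, and Theorem 1 applies. ∎

The right side of (4.5) is at most $(\lambda_1/\lambda_m)^{1/(m-1)}$. Exact agreement thus leaves almost no freedom in the choice of $\Omega$, apart from its scale.

## 5 The gFDR of gODS

From now on $\Omega=W$, so that $a_{\max}/a_{\min}=\kappa^2$.

### 5.1 A finite-sample bound

**Theorem 4.** *Let $\lambda=\lambda^{max}$ and $K:=1+\max_i\big(F^{-1}_{\chi_{l_i}}(1-q/m)\big)^2$. For arbitrary sizes, weights and $\beta$, gODS satisfies*

$$gFDR\le\min\Big\{\kappa^{4K},\ (1-1/K)^{-K}\kappa^{2K}\Big\}\cdot\frac{qm_0}m.$$

*Proof.* Let $f_l$ and $\bar F_l$ be the density and the tail function of $\chi_l$. As $f_l(s)\propto s^{l-1}e^{-s^2/2}$, the classical lower bound on the Mills ratio gives

$$\bar F_l(s)\ge f_l(s)\,e^{s^2/2}\int_s^\infty e^{-x^2/2}dx\ge f_l(s)\frac s{1+s^2}.$$

Thus $-d\log\bar F_l/d\log s\le1+s^2\le K$ over the range of the quantiles in (2.1). Integrating, and then maximizing over the groups, we get $\lambda_j\le\lambda_r(r/j)^{1/K}$ for $r\le j$.

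Suppose that $\rho:=R/\hat R>1$. Theorem 2(iv) gives

$$\kappa^{-2}\le\frac1{R-\hat R}\sum_{j=\hat R+1}^R(\hat R/j)^{1/K}\le\frac1{\rho-1}\int_1^\rho s^{-1/K}ds.$$

We bound the right side in two ways. The mean of $s^{-2}$ over $[1,\rho]$ is $1/\rho$, so Jensen's inequality gives the bound $\rho^{-1/(2K)}$. Averaging over $[0,\rho]$ instead of $[1,\rho]$ gives the bound $\rho^{-1/K}/(1-1/K)$. Hence $\rho$ does not exceed the minimum in the statement.

Since $\hat S\subset S$, the fraction of false discoveries of gODS is at most that of gSLOPE multiplied by this minimum. Theorem 1 completes the proof. ∎

For bounded sizes and fixed $q$ we have $K=(2+o(1))\log m$.

### 5.2 Large groups and arbitrary tuning parameters

**Theorem 5.** *Let $1\le k<m$. Suppose that the groups in $H=\{1,\dots,k\}$ have size $L$, the others have size one, and $w_i=\sqrt{l_i}$. Assume that $\lambda_1<L\lambda_m$ and $0<\varepsilon\le\lambda_k-1$. Then there is a vector $\beta$ with set of relevant groups $H$ such that, with probability at least*

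$$1-\big(2\Phi(\lambda_{k+1}+2k\varepsilon)-1\big)^{m-k}-2ke^{-L\varepsilon^2/2},\tag{5.1}$$

*gODS makes at least one discovery and its selection is exactly the set of false discoveries of gSLOPE. If $2\varepsilon<\min_{i\le k}(\lambda_i-\lambda_{i+1})$, then on the same event gSLOPE selects every relevant group.*

*Proof.* For $i\in H$, the mean of $z_i$ is a continuous function of the effect. It is below one at zero and tends to infinity. We can therefore choose $\beta_{I_i}\ne0$ with $\mathbb Ez_i=\lambda_i-\varepsilon$.

By Gaussian concentration for the norm, $\mathbb P(|z_i-\mathbb Ez_i|\ge\varepsilon)\le2e^{-L\varepsilon^2/2}$. So, with probability at least (5.1),

$$\lambda_i-2\varepsilon<z_i<\lambda_i\ \text{ for all }i\in H,\qquad z_j>\lambda_{k+1}+2k\varepsilon\ \text{ for some }j\notin H.$$

On this event $g(T)<0$ for every nonempty $T\subset H$, so $S(H)=\emptyset$. Corollary 1 gives $\hat S=S\setminus H$. This set is nonempty because $g(S)\ge g(H\cup\{j\})>0$.

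For the last claim, suppose that $i$ is the first element of $H$ outside $S$. Then $R\ge i$, so Lemma 1(ii) gives $z_i\le\lambda_{i+1}<\lambda_i-2\varepsilon$, a contradiction. ∎

Let $L\to\infty$ with $\varepsilon=L^{-1/4}$. A fixed $\lambda$ with $\lambda_k>1$ can then keep gFDR below $q$ for all $L$ and $\beta$ only if

$$(2\Phi(\lambda_{k+1})-1)^{m-k}\ge1-q.$$

In other words, its first $k+1$ entries must all be at least the Šidák threshold for $m-k$ tests.

Alternatively, take $\lambda^{max}$ with $m=1000$, $k=50$ and $q=0.1$. For large $L$ its first $51$ entries are the two-sided normal quantiles, and (5.1) tends to $1-(1-0.0051)^{950}>0.99$.

### 5.3 Groups of bounded size

The failure does not require large groups. We now fix $q$, use $\lambda^{max}$ and let $m\to\infty$. Multiplying all weights by a constant changes neither method, so we assume that the smallest weight is $1$.

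We call $(l_i,w_i)$ the *type* of group $i$ and consider two settings. In both, the proportion of each type converges to a positive limit.

- **Setting F (fixed weights).** The types form a fixed finite set with at least two elements, and different types have different weights. This covers $w_i\propto\sqrt{l_i}$ and $w_i\propto l_i$.
- **Setting C (close weights).** All groups have the same fixed size. The weights are $1$ and $\kappa=\kappa_m>1$, where $\kappa_m\to1$ and $\kappa_m^{4\log m}\to t\in[1,\infty]$.

Let $\mathcal L$ and $\mathcal H$ be the sets of the lightest and the heaviest groups. Let $\pi\in(0,1)$ be the limiting proportion of $\mathcal L$, and let $l$ be the size of its groups. Put $Q(r):=F_{\chi_l}^{-1}(1-qr/m)$ for real $r\in[1,m]$.

**Definition 2.** Let $\theta,\gamma\in(0,1)$. A *$(\theta,\gamma)$-block* is a set of $m^{\alpha+o(1)}$ relevant groups of one type, with a common effect $\mu$, such that

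$$\alpha=\theta+\frac{(1-\theta)\gamma^2}{w^2},\qquad\mu=\Big(w-\frac\gamma w+o(1)\Big)\sqrt{2(1-\theta)\log m},$$

where $w\ge 1$ is the limit of the weight of this type. We write $\nu(r)$ for the expected number of its groups with $z_i>Q(r)$.

Since $\alpha<1$, such signals are sparse. The next lemma explains the parameters: $\theta$ sets the scale of the number of discoveries, and $\gamma$ measures how fast true discoveries accumulate as the threshold is lowered.

**Lemma 3.** *For a $(\theta,\gamma)$-block there are $\delta\in(0,\min\{\theta,1-\theta\})$ and $\gamma'<1$, depending only on $\theta,\gamma,w$, such that:*

*(i) if $r_0=m^{\theta+o(1)}$, then $\nu(r_0)=m^{\theta+o(1)}$ and $\nu(xr_0)/\nu(r_0)\to x^\gamma$ for every $x>0$;*

*(ii) $r^{-\gamma'}\nu(r)$ is nonincreasing on $[m^{\theta-\delta},m^{\theta+\delta}]$ for large $m$;*

*(iii) $\nu(r)/r\to0$ uniformly on $[m^{\theta+\delta},m]$.*

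In the next two lemmas the relevant groups form one block, or, in Setting C, two blocks with the same $(\theta,\gamma)$. We fix $r_0=m^{\theta+o(1)}$ such that $\nu(r_0)/r_0$ has a positive finite limit for each block.

For a union of types $T$, let $c_T$ be the sum of these limits over the blocks in $T$. Let $q_T$ be the sum over the types in $T$ of the following rates:

- $\pi q$ for the lightest type;
- $0$ for every other type in Setting F;
- $(1-\pi)q\,t^{-(1-\theta)/2}$ for the heavy type in Setting C.

Finally, put $n_T(x):=c_Tx^\gamma+q_Tx$.

**Lemma 4.** *For every $C$, uniformly in $1\le r\le Cr_0$ and with $x=r/r_0$, the count $N_T(r)$ consists of $(c_Tx^\gamma+o_P(1))r_0$ relevant groups and $(q_Tx+o_P(1))r_0$ irrelevant groups. If $c_T>0$, then $|S(T)|/r_0$ converges in probability to the positive root $x_T$ of $n_T(x)=x$.*

**Lemma 5.** *Let $A=[m]\setminus\mathcal L$. Put $\epsilon=0$ in Setting F and $\epsilon=e\,t^{-(1-\theta)}$ in Setting C. There is a random variable $x$ with $|\hat S\cap A|/r_0\le x\le R/r_0$ and*

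$$x\le n_A(x)+\epsilon\,\hat R/r_0+o_P(1).$$

These lemmas are proved in the Appendix. Combined with Theorem 2, they give an exact limit.

**Theorem 6.** *In Setting F with $\lambda^{max}$, let the relevant groups form one $(\theta,\gamma)$-block in $\mathcal H$. Then*

$$gFDR(\mathrm{gSLOPE})\to\pi q,\qquad gFDR(\mathrm{gODS})\to\frac{\pi q}{\pi q+(1-\pi q)^{1/(1-\gamma)}}.$$

*The number of true discoveries of gODS, divided by that of gSLOPE, converges in probability to $(1-\pi q)^{\gamma/(1-\gamma)}$. Consequently, in Setting F and for every $q\in(0,1)$,*

$$\sup_\beta\ gFDR(\mathrm{gODS})\to1.$$

*Proof.* By Lemma 3(i), (ii) and continuity, there is $r_0=m^{\theta+o(1)}$ with $\nu(r_0)=r_0$. With $A=[m]\setminus\mathcal L$ we then have

$$n_{\mathcal H}(x)=n_A(x)=x^\gamma,\qquad n_{[m]}(x)=x^\gamma+\pi qx.$$

By Lemma 4, $R/r_0\to x_*:=(1-\pi q)^{-1/(1-\gamma)}$ in probability. Recall that $S=\{i:z_i>\lambda_R\}$. Up to $o_P(r_0)$, this set contains $\pi qx_*r_0$ irrelevant groups from $\mathcal L$, no other irrelevant groups, and $x_*^\gamma r_0$ relevant groups. This gives the limit for gSLOPE.

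By Theorem 2(i) and (ii), $\hat S\cap\mathcal L=S\cap\mathcal L$, and $\hat S\cap A$ contains only $o_P(r_0)$ irrelevant groups. It remains to find the size of $\hat S\cap A$.

Theorem 2(ii) gives $S(\mathcal H)\subset\hat S$, and $|S(\mathcal H)|/r_0\to1$ by Lemma 4. In the other direction, Lemma 5 gives $x\le x^\gamma+o_P(1)$, which forces $x\le1+o_P(1)$. Hence $|\hat S\cap A|/r_0\to1$ in probability.

The fraction of false discoveries of gODS therefore converges to $\pi qx_*/(\pi qx_*+1)$, and the ratio of true discoveries converges to $x_*^{-\gamma}$. Bounded convergence gives the limit of gFDR. Letting $\gamma\uparrow1$ proves the last claim. ∎

The limit for gODS exceeds that for gSLOPE at every $(\theta,\gamma)$, so the inflation is not confined to a finely tuned signal. Groups of sizes one and two with the usual weights already suffice.

### 5.4 The critical ratio of weights

The bound of Theorem 4 has the correct order.

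**Theorem 7.** *In Setting C with $\lambda^{max}$, let $\mathcal F_m:=\sup_\beta gFDR(\mathrm{gODS})$. Define $h(s)=s/4$ for $s\le2$ and $h(s)=1-1/s$ for $2\le s\le\infty$. Then*

$$\frac\pi{4e}\min\{1,qt\}\ \le\ h\Big(\frac{\pi qt}e\Big)\ \le\ \liminf_m\mathcal F_m\ \le\ \limsup_m\mathcal F_m\ \le\ \min\{1,\ eqt,\ qt^2\}.$$

*In particular, $\limsup\mathcal F_m\le q$ if $(\kappa_m-1)\log m\to0$, and $\mathcal F_m\to1$ if $(\kappa_m-1)\log m\to\infty$.*

*Proof.* The first inequality follows from $h(s)\ge\min\{1,s\}/4$. The last one follows from Theorem 4, because $\kappa_m^{2K}\to t$ and $(1-1/K)^{-K}\to e$.

For the lower bound on $\mathcal F_m$, fix $\theta,\gamma\in(0,1)$ and $\eta\in(\pi q,1-q_{\mathcal H})$, and put $r_0=m^\theta$. Place one $(\theta,\gamma)$-block in $\mathcal L$ and one in $\mathcal H$. By Lemma 3(i), their cardinalities can be adjusted so that

$$c_{\mathcal L}=\eta-\pi q,\qquad c_{\mathcal H}=1-\eta-q_{\mathcal H}.$$

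Then $n_{[m]}(1)=1$, so $R/r_0\to1$. By Theorem 2(ii), gODS selects $(\eta+o_P(1))r_0$ light groups, of which $(\pi q+o_P(1))r_0$ are irrelevant. Since $\hat R\le R$, this already gives

$$\liminf\mathcal F_m\ge\pi q.\tag{5.2}$$

Next, $x^\gamma\le x+1-\gamma$ for $x\ge0$, so $n_{\mathcal H}(x)\le(1-\eta)x+1-\gamma$. With $\xi=\hat R/r_0$, Lemma 5 yields

$$\eta x\le\epsilon\xi+1-\gamma+o_P(1),\qquad\xi\le\eta+x+o_P(1).$$

If $\eta>\epsilon$, it follows that $\xi\le(\eta^2+1-\gamma)/(\eta-\epsilon)+o_P(1)$. The fraction of false discoveries is at least $\pi q/\xi-o_P(1)$. Taking the limit in $m$, and then letting $\gamma\uparrow1$ and $\theta\downarrow0$, we obtain

$$\liminf\mathcal F_m\ge\pi q\,\frac{\eta-e/t}{\eta^2}\qquad\text{whenever}\quad\max\{\pi q,e/t\}<\eta<1-\frac{(1-\pi)q}{\sqrt t}.\tag{5.3}$$

Put $s=\pi qt/e$. There are three cases.

- If $s\ge2$, let $\eta\downarrow\pi q$ in (5.3). This gives $1-1/s$.
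- If $s<2$ and $t\ge4e$, then $\eta=2e/t\in(\pi q,1/2]$ is admissible in (5.3). It gives $s/4$.
- If $s<2$ and $t<4e$, then $s/4<\pi q$ and (5.2) suffices. ∎

**Remark 1.** For groups of size one, the substitution $b'=Wb$ turns gODS into the Ordered Dantzig Selector of [10] for orthogonal columns of norms $1/w_i$. In Setting C, $\lambda^{max}$ is then the Benjamini–Hochberg sequence. Theorem 7 shows that the guarantee of [10] survives asymptotically when the two column norms differ by $o(1/\log p)$, and fails completely when their difference is of larger order than $1/\log p$. SLOPE controls FDR in both cases.

**Remark 2.** Theorem 7 determines the worst case up to a factor depending only on $\pi$. We do not know its exact limit for finite $t$. Theorems 6 and 7 are asymptotic and do not give the size of the effect for small groups and moderate $m$.

## A Proofs of the asymptotic lemmas

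For a fixed number $d$ of degrees of freedom and $s\to\infty$,

$$\bar F_d(s)=e^{-(1+o(1))s^2/2},\qquad f_d(s)/\bar F_d(s)=(1+o(1))s.\tag{A.1}$$

Hence, for each fixed $x<1$ and uniformly in $1\le r\le m^x$,

$$Q(r)^2=(2+o(1))\log\frac mr,\qquad\frac{dQ}{d\log r}=-\frac{1+o(1)}{Q(r)}.\tag{A.2}$$

We always have $\lambda_r\ge Q(r)$, and for large $m$ equality holds at all $r\le m^x$. In Setting F this is because the quantiles of all types are asymptotically equivalent, while the other weights exceed one by a fixed amount. In Setting C it is immediate.

### A.1 The proof of Lemma 3

For a group of size $d$ and effect $\mu$, the norm $\|\tilde y_{I_i}\|_2$ has the noncentral $\chi$ density

$$f(s)=s(s/\mu)^{d/2-1}e^{-(s^2+\mu^2)/2}\,\mathcal I_{d/2-1}(\mu s),$$

where $\mathcal I$ is the modified Bessel function. Its large-argument asymptotics give, as $\mu\to\infty$,

$$f(s)=(1+o(1))(s/\mu)^{(d-1)/2}\varphi(s-\mu)\quad\text{uniformly in }s\ge\mu,$$

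with $\varphi$ the standard normal density. By integration, if also $s-\mu\to\infty$, the tail probability at $s$ is

$$(1+o(1))f(s)/(s-\mu).\tag{A.3}$$

Define on $[0,1]$

$$\psi(x):=\alpha-\Big(w\sqrt{1-x}-(w-\gamma/w)\sqrt{1-\theta}\Big)_+^2.$$

Its derivative,

$$\psi'(x)=w\Big(w-(w-\gamma/w)\sqrt{\tfrac{1-\theta}{1-x}}\Big)_+,$$

is nonincreasing. Moreover, $\psi(\theta)=\theta$ and $\psi'(\theta)=\gamma$. Thus $\psi(x)<x$ for $x>\theta$.

Apply (A.3) with $s$ equal to $Q(r)$ times the weight of the block. By (A.2), for $r=m^x$ and uniformly on compact sets where $\psi'(x)>0$,

$$\frac{\log\nu(r)}{\log m}\to\psi(x),\qquad\frac{d\log\nu}{d\log r}=(1+o(1))\frac{w\,(wQ(r)-\mu)}{Q(r)}\to\psi'(x).$$

This proves (i). It also proves (ii), once $\delta$ is so small that $\psi'(\theta+\delta)>0$ and $\psi'(\theta-\delta)<\gamma'<1$ for some $\gamma'$.

The function $\nu$ is nondecreasing and at most $m^{\alpha+o(1)}$, and $\psi=\alpha$ wherever $\psi'=0$. The first limit therefore extends to $[0,1]$, and it is uniform by monotonicity. Since $\psi(x)-x$ is negative and bounded away from zero on $[\theta+\delta,1]$, we obtain (iii). ∎

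### A.2 The proof of Lemma 4

*Counts.* Fix $x>0$ and let $r=\lceil xr_0\rceil$. By Lemma 3(i), the expected number of relevant groups counted by $N_T(r)$ is $(c_Tx^\gamma+o(1))r_0$.

An irrelevant group of the lightest type exceeds $\lambda_r$ with probability $qr/m$. In Setting F, (A.1) shows that for a type of weight $w>1$ this probability is $m^{-w^2(1-\theta)+o(1)}=o(r/m)$. In Setting C, for the heavy type it is $qr/m$ multiplied by

$$\frac{\bar F_l(\kappa_mQ(r))}{\bar F_l(Q(r))}=\exp\big\{-(1+o(1))(\kappa_m-1)Q(r)^2\big\}\to t^{-(1-\theta)/2}.$$

Only $o(m)$ groups are relevant, so the expected number of irrelevant groups counted is $(q_Tx+o(1))r_0$.

Both counts are sums of independent indicators, so Chebyshev's inequality gives convergence in probability. The counts are monotone in $r$, and the limits are continuous and vanish at zero. The convergence is therefore uniform on bounded ranges of $x$.

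*Upper bound on $|S(T)|$.* The expected number of irrelevant groups above $\lambda_r$ never exceeds $qr$. By Lemma 3(ii) and (iii), for large $C$ and $m$,

$$\mathbb EN_T(r)\le\tfrac{1+q}2\,r\qquad\text{for all }r\ge Cr_0.$$

The Chernoff bound gives $\mathbb P(N_T(r)\ge r)\le e^{-cr}$ with $c=c(q)>0$, and the sum of these bounds over $r\ge Cr_0$ tends to zero.

Fix $x>x_T$. Since $n_T(s)<s$ for $s>x_T$, uniform convergence handles the range $[xr_0,Cr_0]$. Hence, with probability tending to one, $N_T(r)<r$ for all $r\ge xr_0$. Lemma 1(ii) gives $|S(T)|<xr_0$.

*Lower bound on $|S(T)|$.* Fix $x\in(0,x_T)$. Then $x<n_T(x)<x_T$, and we choose $x<x'<x''<n_T(x)$.

By Lemma 3(ii), there is $\zeta\in(0,x)$ such that $\mathbb EN_T(r)\ge2r$ for $m^{\theta-\delta}\le r\le\zeta r_0$ and large $m$. In this range $\mathbb P(N_T(r)\le r)\le e^{-r/4}$. A union bound and uniform convergence on $[\zeta r_0,x''r_0]$ show that, with probability tending to one,

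$$N_T(r)>r\ \text{ for all }m^{\theta-\delta}\le r\le x''r_0,\qquad N_T(\lceil xr_0\rceil)>x''r_0.$$

On this event Lemma 1(ii) shows that $r_1:=|S(T)|$ is either below $m^{\theta-\delta}$ or above $x''r_0$.

Suppose that $r_1<m^{\theta-\delta}$, and let $z_{(j)}$ be the $j$th largest statistic in $T$. We have $z_{(j)}>\lambda_j$ for $m^{\theta-\delta}\le j\le x''r_0$, and $z_{(j)}>\lambda_{\lceil xr_0\rceil}$ for all $j\le x''r_0$. Therefore

$$\sum_{r_1<j\le x''r_0}(z_{(j)}-\lambda_j)\ge-m^{\theta-\delta}\lambda_1+\big((x''-x')r_0-1\big)\big(\lambda_{\lceil xr_0\rceil}-\lambda_{\lceil x'r_0\rceil}\big).$$

By (A.2), the last term is of order $r_0/\sqrt{\log m}$, while $\lambda_1=O(\sqrt{\log m})$. The sum is thus positive for large $m$, contrary to the maximality of $g(S(T))$. Hence $r_1>xr_0$. ∎

### A.3 The proof of Lemma 5

By Theorem 2, $N_{\mathcal L}(R)\le\hat R\le R$ whenever $R\ge1$. Lemma 4 then shows that, with probability tending to one, $\hat R/r_0$ lies between two positive constants. We work on this event.

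Let $\varrho$ be the square of the second smallest weight, and take $B$ from Theorem 2(iii). By (A.2),

$$(\varrho-1)Q(r_0)^2\to\tau,$$

where $\tau=\infty$ in Setting F and $\tau=(1-\theta)\log t$ in Setting C. In both cases $\epsilon=e^{1-\tau}$.

Fix $\epsilon'>\epsilon$ and put $k=\lceil\epsilon'\hat R\rceil$. By (A.2), uniformly in $j\le k$,

$$\lambda_j-\lambda_k\le(1+o(1))\frac{\log(k/j)}{Q(r_0)},\qquad\lambda_k-\lambda_{\hat R}=\frac{\log(1/\epsilon')+o(1)}{Q(r_0)}.$$

The average of $\log(k/j)$ over $j\le k$ is at most one, and $\lambda_{\hat R}\sim Q(r_0)$. Since $1+\log(1/\epsilon')<\tau$, for large $m$ we get

$$\frac{\Lambda(k)}k\le\lambda_{\hat R}\Big(1+\frac{1+\log(1/\epsilon')+o(1)}{Q(r_0)^2}\Big)<\varrho\lambda_{\hat R}.$$

The average $\Lambda(k)/k$ decreases in $k$, so Theorem 2(iii) forces $|B|<k$. As $\epsilon'>\epsilon$ was arbitrary, $|B|\le\epsilon\hat R+o_P(r_0)$.

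Now let $r=|S(A\cup B)|$ and $x=r/r_0$. Theorem 2(iii) and Lemma 1(i) give $|\hat S\cap A|\le r\le R$. If $r=0$, the claim is trivial. Otherwise Lemma 1(ii) gives

$$r=N_{A\cup B}(r)\le N_A(r)+|B|,$$

and the uniform convergence in Lemma 4 completes the proof. ∎
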